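# CoVaR under Asymptotic Independence without a Parametric Tail Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional value-at-risk (CoVaR) measures the loss of a financial system when one institution is in distress. The available extreme value estimators for asymptotically independent pairs require CoVaR to behave like a power of the risk level $p$, with an exponent tied to the coefficient of tail dependence. We construct an estimator that needs only an expansion in unknown powers of $\log(1/p)$ and $\log\log(1/p)$. We prove that it is consistent and asymptotically normal, with the same limit as if the copula were known. The theory covers the earlier dependence conditions, all inverted extreme value copulas, and Gaussian and other elliptical copulas, including negatively associated ones. It extends to serially dependent data and, for consistency, to light tails. We also correct the normalization in the limit theorem of Wang, Liu and Li (2026).

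**Key words:** systemic risk; asymptotic independence; elliptical copula; Turán's lemma.

## 1 Introduction

Losses in a financial system seldom stay with the institution that first incurs them. Regulators therefore need to know how large the loss of the system can be when a given institution is in distress, and they need this at levels where few or no observations exist.

A standard answer is the CoVaR of Adrian and Brunnermeier (2011), which we use in the form given by Girardi and Ergün (2013). Let $X$ and $Y$ be the losses of the institution and the system, with continuous distribution functions $F_1$ and $F_2$. Write $\operatorname{VaR}_X(p)=\inf\{x:\mathbb P(X>x)\le p\}$. Then CoVaR is defined by
$$\mathbb P\big(Y\ge \operatorname{CoVaR}_{Y|X}(p)\mid X\ge \operatorname{VaR}_X(p)\big)=p .$$
Let $Q$ be the distribution function of $(W,V)=(1-F_1(X),1-F_2(Y))$. Nolde et al. (2022) introduced the adjustment factor $\eta_p$, for which
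$$Q(p,p\eta_p)=p^2,\qquad \operatorname{CoVaR}_{Y|X}(p)=\operatorname{VaR}_Y(p\eta_p), \tag{1}$$
and estimated it under asymptotic dependence.

Two recent papers treat asymptotic independence. Both start from the condition of Ledford and Tawn (1997),
$$p^{-1/\eta}Q(px,py)\to c(x,y),\qquad p\to0. \tag{2}$$
Wang, Liu and Li (2026), henceforth WLL, fit a parametric model to $c$. Zhong (2026) proceeds nonparametrically, and the arXiv version proves normality for $\eta>(7+\sqrt{17})/16$. Both papers assume that $1/2<\eta<1$, that the error in (2) is $o(p^{2-1/\eta})$, and that $c(1,y)/y$ has a finite positive limit as $y\to0$. These conditions force $\eta_p\sim Cp^{2-1/\eta}$.

The conditions are restrictive, because (2) describes $Q$ near the diagonal, whereas the point $(p,p\eta_p)$ moves away from it. Neither simulation model of WLL satisfies them, and for the inverted Hüsler–Reiss model their estimator is off by a power of $p$ (Section 4). For the Gaussian copula with correlation $0<|\varrho|<1/\sqrt2$, the factor $\eta_p$ is not of the order of any power of $p$.

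Tails away from the diagonal were studied by Wadsworth and Tawn (2013), and the asymptotics of CoVaR in such models by Das and Fasen-Hartmann (2025) and Li and Joe (2025). De Valk (2016a,b) extrapolates from levels that are powers of the target level and obtains consistency on the scale of log-probabilities. That scale does not detect the constants and logarithmic factors on which the relative error of CoVaR depends.

Our aim is consistency and asymptotic normality in relative error, without (2) and without a parametric model. Along the levels $p_0,p_0^{\vartheta},p_0^{\vartheta^2},\dots$, the sequence $\log(p\eta_p)$ nearly satisfies a linear recurrence in all the models above. We fit a recurrence at intermediate levels and run it forward. Fitting recurrences goes back to Prony; see Nemirovski (1992) and Ostrovskii (2024) for statistical treatments. The continuation is stable by a form of Turán's lemma (Turán, 1984), even when the unknown exponents cannot be estimated.

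Section 2 presents the estimator and the main theorems. Section 3 verifies our condition in several classes of models, and Section 4 applies the results to the estimator of WLL. Section 5 contains the proofs. All results are asymptotic, and we make no claim about finite-sample performance.

## 2 Main results

### 2.1 Probabilistic framework

If (1) has several solutions, we take the largest. Put $L(t)=-\log(p\eta_p)$ for $p=e^{-t}$. Let $\mathcal P_N$ be the set of functions
$$P(t)=\sum_i t^{\beta_i}\pi_i(\log t),$$
where the $\beta_i\le1$ are real and the $\pi_i$ are polynomials with $\sum_i(1+\deg\pi_i)\le N$. The following is our only condition on the dependence structure.

**Assumption 1.** There are $N_0\ge1$, $P\in\mathcal P_{N_0}$, $C>0$ and a non-increasing function $r(t)\to0$ such that, for all large $t$, all $|b|\le1$ and all $v\in(0,1]$,
$$Q(e^{-t},v)=e^{-2t+b}\quad\Longrightarrow\quad|\log v+P(t)|\le C|b|+r(t). \tag{3}$$

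The case $b=0$ gives $|L-P|\le r$. The other values of $b$ ensure that the quantile is well determined. Since $0\le L(t)\le2t$, we have $P(t)=O(t)$, so $P'$ is bounded for large $t$. The exponents and coefficients of $P$ are unknown.

### 2.2 Estimation

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $p=p(n)\to0$. Let $R_i^X$ and $R_i^Y$ be the ranks in decreasing order, with ties broken arbitrarily. For $s\in(0,1)$ put
$$\hat v(s)=n^{-1}\times\text{the $\lceil ns^2\rceil$-th smallest element of }\{R_i^Y:R_i^X\le\lceil ns\rceil\}.$$
This is an empirical version of $s\eta_s$, much as in Zhong (2026).

Choose integers $N\ge1$ and $M\ge2N$ and a number $\vartheta>1$, all of which may depend on $n$. Set
$$t_j=\vartheta^{j-M}\log(1/p),\qquad p_j=e^{-t_j},\qquad \hat L_j=-\log\hat v(p_j),$$
so that $p_M=p$. Only $\hat L_0,\dots,\hat L_{2N-1}$ will be used.

Let $S$ be the shift, $(Sa)_j=a_{j+1}$. Let $\mathcal S_N$ be the set of real sequences $(a_j)_{j\ge0}$ with $\prod_{i=1}^N(S-z_i)a=0$ for some $z_1,\dots,z_N\in[0,\vartheta]$. Define
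$$\hat a\in\operatorname*{arg\,min}_{a\in\mathcal S_N}\ \max_{0\le j<2N}|a_j-\hat L_j|,\qquad \hat\eta_p=e^{-\hat a_M}/p. \tag{4}$$
The minimum is attained, since the $z_i$ range over a compact set and the criterion is coercive in $(a_0,\dots,a_{N-1})$. Among minimizers we take one with the smallest $a_M$.

For the margin we follow Nolde et al. (2022) and WLL. Let $Y_{n,1}\le\dots\le Y_{n,n}$ be the order statistics and $\hat\gamma=k_1^{-1}\sum_{i\le k_1}\log(Y_{n,n-i+1}/Y_{n,n-k_1})$ the Hill estimator. Our estimator is
$$\widehat{\operatorname{CoVaR}}_{Y|X}(p)=Y_{n,n-k_2}\Big(\frac{k_2}{np\hat\eta_p}\Big)^{\hat\gamma}. \tag{5}$$

### 2.3 Consistency

Put $U(x)=\operatorname{VaR}_Y(1/x)$ and $d_n=\log\{k_2/(np\eta_p)\}$. The next two assumptions are the usual ones for estimating a quantile of $Y$ at level $p\eta_p$.

**Assumption 2.** There are $\gamma>0$, $\rho<0$ and a function $A(t)\to0$ of eventually constant sign such that, for all $x>0$,
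$$\lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}=x^\gamma\frac{x^\rho-1}{\rho}.$$

**Assumption 3.** For $j=1,2$ we have $k_j\to\infty$, $k_j/n\to0$ and $\sqrt{k_j}A(n/k_j)\to\lambda_j\in\mathbb R$. Moreover, $d_n\to\infty$ and $d_n/\sqrt{k_1}\to0$.

The sampling error at the intermediate levels, its amplification, and the resulting rate are
$$\Delta_n=\Big(\frac{N}{np_{2N-1}^2}\Big)^{1/2},\qquad \Lambda_n=\vartheta^M\Big(\frac{eM}{N}\Big)^{2N},\qquad \varepsilon_n=\Lambda_n\{r(t_0-1)+\Delta_n\}.$$

**Assumption 4.** $N\ge N_0$ for large $n$, $t_0\to\infty$ and $\varepsilon_n\to0$.

**Theorem 1.** Under Assumptions 1 and 4, $\hat\eta_p/\eta_p=1+O_{\mathbb P}(\varepsilon_n)$. Under Assumptions 1 to 4,
$$\frac{\widehat{\operatorname{CoVaR}}_{Y|X}(p)}{\operatorname{CoVaR}_{Y|X}(p)}\xrightarrow{\mathbb P}1 .$$

Assumption 4 is easy to meet. Fix $\alpha\in(0,1/2)$ and let $G\ge2$ be the smallest integer with $p^{2^{1-G}}\ge n^{-\alpha}$. We call $\vartheta=2^{1/(2N)}$, $M=2NG$ the *standard grid*. If $\log(1/p)=O(\log n)$, then $G$ is bounded and $t_0=2^{-G}\log(1/p)$. Hence, for a constant $B>1$,
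$$\sqrt N\Lambda_n\le B^N,\qquad \varepsilon_n\le B^N\{r(t_0-1)+n^{\alpha-1/2}\}. \tag{6}$$
Thus any fixed $N\ge N_0$ works, however slowly $r$ decays.

The order $N_0$ need not be known either. If $\log(1/p)\asymp\log n$, take $N\to\infty$ with $N=o(\log\log n)$. This single choice satisfies Assumption 4 whenever $r(t)=O(t^{-\delta})$ for some $\delta>0$.

The term involving $r$ cannot be avoided.

**Proposition 1.** Let $0<r\le1$ be non-increasing and let $np^2\to0$. No estimator of $\eta_p$ has relative error $o_{\mathbb P}(r(t_M+1))$ uniformly over the copulas that satisfy (3) for $t\ge1$ with $P(t)=t$ and $C=1$.

For $r(t)=t^{-\delta}$, fixed $N$ and $\log(1/p)\asymp\log n$, this matches (6).

### 2.4 Asymptotic normality

**Assumption 5.** $(\sqrt{k_1}/d_n)\max\{k_2^{-1/2},\varepsilon_n\}\to0$.

**Theorem 2.** Under Assumptions 1 to 5,
$$\frac{\sqrt{k_1}}{d_n}\left(\frac{\widehat{\operatorname{CoVaR}}_{Y|X}(p)}{\operatorname{CoVaR}_{Y|X}(p)}-1\right)\xrightarrow{d}\mathcal N\Big(\frac{\lambda_1}{1-\rho},\gamma^2\Big).$$
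The same holds with $d_n$ replaced by $\hat d_n=\log\{k_2/(np\hat\eta_p)\}$.

This is the limit that (5) would have if $\eta_p$ were known. When $\lambda_1=0$, multiplying (5) by $\exp(\pm z\hat\gamma\hat d_n/\sqrt{k_1})$, with $z$ a normal quantile, gives an asymptotic confidence interval.

The assumptions are compatible. Suppose that $\log(1/p)\asymp\log n$ and $np\eta_p\le n^{-\delta}$ for some $\delta>0$, and take $k_1=k_2=k$. Then $d_n\asymp\log n$. Apart from the usual bias condition, Assumptions 3 and 5 reduce to
$$\log n\ll\sqrt k\ll \varepsilon_n^{-1}\log n. \tag{7}$$
The choice $\sqrt k\sim\min(\varepsilon_n^{-1/2},\log n)\log n$ meets all requirements whenever $\varepsilon_n\to0$.

### 2.5 Extensions

#### 2.5.1 Parametric information and unequal levels

A correct parametric model may estimate $\eta_p$ faster than (4), and this advantage can be kept. Let $\eta_p^\circ$ be any other estimator, and take $w_n\to0$ with $w_n/\varepsilon_n\to\infty$. Project $\log\eta_p^\circ$ onto the interval $\log\hat\eta_p\pm w_n$.

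With probability tending to one this interval contains $\log\eta_p$. The error of the projection is then at most $\min\{|\log(\eta_p^\circ/\eta_p)|,2w_n\}$. The proof of Theorem 2 uses only the rate of the estimated factor. So the combined estimator is consistent whether or not the model is correct, and it admits every $k_1$ that $\eta^\circ_p$ admits.

Theorems 1 and 2 also hold when the conditional level is $q=c_1p^{\mu}$, with $c_1,\mu>0$. Replace the target probability $s^2$ by $c_1s^{1+\mu}$ in (1), (3), $\hat v$ and $\Delta_n$. The same replacement in the proof of Lemma 2 turns $3h$ into $(2+\mu)h$, and the rest is unchanged.

#### 2.5.2 Dependent observations and light tails

**Theorem 3.** Let Assumption 1 hold.

(i) Let the $(X_i,Y_i)$ be arbitrary random vectors, for instance a time series or estimated residuals, such that for some $\xi>0$
$$\sup_{x,y}\Big|\frac1n\sum_{i=1}^n\mathbf 1\{X_i\ge x,Y_i\ge y\}-\mathbb P(X\ge x,Y\ge y)\Big|=O_{\mathbb P}(n^{-\xi}). \tag{8}$$
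Redefine $\Delta_n=n^{-\xi}/p_{2N-1}^2$. Under Assumption 4, $\hat\eta_p/\eta_p=1+O_{\mathbb P}(\varepsilon_n)$. Suppose also that Assumptions 2, 3 and 5 hold, that $\sqrt{k_1}(\hat\gamma-\gamma)\xrightarrow{d}Z$, and that $Y_{n,n-k_2}/U(n/k_2)=1+O_{\mathbb P}(k_2^{-1/2})$. Then Theorem 2 holds with limit $Z$.

(ii) Let the data be independent, or as in (i). Suppose that $P(t)\sim\tau t$ with $\tau>0$, and that $\log U(e^t)=P_2(t)+O(r(t))$, where $P_2\in\bigcup_N\mathcal P_N$ and $P_2(t)=O(t)$. In (4), replace $\hat L_j$ by the logarithm of the $Y$-value with rank $n\hat v(p_j)$. For every $\delta>0$ there is $N_1$ such that
$$e^{\hat a_M}/\operatorname{CoVaR}_{Y|X}(p)=1+O_{\mathbb P}(\varepsilon_n'),\qquad \varepsilon_n'=\Lambda_n\{r(\tau t_0/4)+t_0^{-\delta}+\Delta_n\},$$
provided $N\ge N_1$, $t_0\to\infty$ and $\varepsilon'_n\to0$.

In (i), one uses the standard grid with $\alpha<\xi/2$. No condition on the clustering of joint extremes is needed. For the two marginal conditions under mixing, see Drees (2003).

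Condition (8) holds for stationary data with strong mixing coefficients $O(l^{-4\xi})$, $\xi<1/4$. Indeed, each empirical probability then has variance $O(n^{-4\xi})$, so a $J\times J$ grid of quantiles bounds the supremum by $O_{\mathbb P}(Jn^{-2\xi}+1/J)$.

Part (ii) dispenses with Assumption 2. By Lemma 3 below and the standard tail expansions, it covers normal, lognormal, gamma, Weibull and log-gamma margins.

## 3 Models

Throughout, $\mathbf e(t)$ denotes a finite vector with entries of the form $t^{-\beta}(\log t)^i$, where $\beta>0$ and $i\in\{0,1,\dots\}$. Smooth means $C^\infty$. Call $f(t,y)$ *expandable at $y_0$* if, for every $\delta>0$, there are such a vector and a smooth $\Psi$ with
$$f(t,y)=\Psi(\mathbf e(t),y)+O(t^{-\delta})$$
uniformly for $y$ near $y_0$. The *limit* of $f$ is $\Psi(0,y)$. The parameter $y$ may be a vector or absent.

**Model 1 (power tails).** For some $1/2<\eta\le1$ and $c_0,\mu>0$,
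$$Q(p,py)=c_0p^{1/\eta}y^\mu\{1+o(1)\}+o(p^2)\qquad\text{as }(p,y)\to(0,0).$$
The conditions of WLL (their Assumptions 4 and 7) and of Zhong (2026) imply this with $\mu=1$. The first simulation model of WLL has $\mu=1/\eta$. There $Q(u,v)=\frac12z_uz_v+\frac12(z_u\wedge z_v)^{1/\eta}$, with $z_u\sim2u$.

**Model 2 (inverted extreme value copulas).** $Q(u,v)=\exp\{-\ell(-\log u,-\log v)\}$, where $\ell$ is any stable tail dependence function.

**Model 3 (expansions along rays).** Uniformly for $y$ near some $\tau>0$,
$$-\log Q(e^{-t},e^{-ty})=t\Psi(\mathbf e(t),y)+O(r_0(t)).$$
Here $\Psi$ is smooth, $\Psi(0,\tau)=2$, $\partial_y\Psi(0,\tau)>0$ and $r_0\downarrow0$. This refines the representation of Wadsworth and Tawn (2013). It allows, for example, $Q(e^{-t},e^{-ty})\sim K(y)t^{\beta(y)}e^{-t\kappa(y)}$ with unspecified smooth $K>0$, $\beta$ and $\kappa$.

**Model 4 (elliptical copulas).** The pair $(X,Y)$ has the copula of $(X',Y')=R(\cos\Theta,\cos(\Theta-\omega))$, where $\Theta$ is uniform on $[0,2\pi)$ and independent of $R>0$. The function $\psi(z)=-\log\mathbb P(R>z)$ is continuous and strictly increasing. For some $\nu>0$, the function $\psi(t^\nu)/t$ is expandable with positive limit. The correlation $\varrho=\cos\omega$, $\omega\in(0,\pi)$, satisfies
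$$-(1-4^{-\nu})^{1/2}<\varrho<1,\qquad\varrho\ne2^{-\nu}.$$
The Gaussian copula has $\nu=1/2$. The elliptical Laplace and normal inverse Gaussian copulas have $\nu=1$. For these two, after scaling, $\mathbb P(R>z)$ is proportional to $w^lK_l(w)$ with $w=(z^2+z_0^2)^{1/2}$, and Hankel's expansion of the Bessel function $K_l$ applies.

**Proposition 2.** Assumption 1 holds as follows.

(a) In Model 1, with $N_0=2$.

(b) In Model 2, with $N_0=1$ and $r=0$.

(c) In Model 3, for every $\delta>0$, with $r=O(r_0+t^{-\delta})$ and some $N_0=N_0(\delta)$.

(d) In Model 4, for every $\delta>0$, with $r=O(t^{-\delta})$ and some $N_0=N_0(\delta)$. For the Gaussian copula with $|\varrho|<1/\sqrt2$,
$$\eta_p\asymp\{p\sqrt{\log(1/p)}\}^{2\varrho\sqrt{1-\varrho^2}}.$$

By (6), the range (7) extends up to $k=n^{1-2\alpha}$ in Model 2, and up to any prescribed power of $\log n$ in Model 4. For the Gaussian copula, the same estimator with a larger $N$ admits powers of $n$.

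**Proposition 3.** Let $Q$ be Gaussian with $|\varrho|<1/\sqrt2$, and let $\log(1/p)\asymp\log n$. Use the standard grid with $N=\lceil\iota\log n\rceil$. For every sufficiently small $\iota>0$ there is $\iota'>0$ such that $\hat\eta_p/\eta_p=1+O_{\mathbb P}(n^{-\iota'})$. Theorem 2 then holds with $n^{-\iota'}$ in place of $\varepsilon_n$.

## 4 Application to the semi-parametric estimator

WLL use (5) with $\hat\eta_p$ replaced by the solution $\hat\eta_p^*$ of $c(1,\hat\eta_p^*;\hat\theta)=p^{2-1/\hat\eta}$. Here $\hat\theta$ is the M-estimator of Lalancette et al. (2021), computed at a threshold $k_3$, and $\hat\eta=\eta(\hat\theta)$. Let $T_n$ be the ratio of their estimator to the true CoVaR.

Their theorems are stated with $\log\{k_2/(np)\}$ where we have $d_n$. The difference comes from the factor $\eta_p^{\gamma-\hat\gamma}$, which their proofs treat as negligible. It is not negligible.

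**Proposition 4.** (i) Let $Q(u,v)=(u\wedge v)(u\vee v)^{\theta-1}$ with true value $\theta=3/2$, let $Y$ be unit Fréchet, and take $p=1/n$ and $k_3=\lfloor n^{2/3}\rfloor$.

- For $k_1=k_2=\lfloor n^{1/4}\rfloor$, the assumptions of Theorem 2 of WLL hold. However, $\sqrt{k_1}(T_n-1)/\log\{k_2/(np)\}$ converges to $\mathcal N(0,9)$, not to the stated $\mathcal N(0,1)$.
- For $k_1=k_2=\lfloor\log n\rfloor$, the assumptions of their Theorem 1 hold, but $|\log T_n|\xrightarrow{\mathbb P}\infty$.

(ii) Let $Q$ be an inverted Hüsler–Reiss copula other than independence or complete dependence. If $\hat\theta$ is consistent and Assumptions 2 and 3 hold, then $\log T_n/\log(1/p)$ converges in probability to a positive constant.

Part (i) shows that $d_n$ is the right normalization. Part (ii) shows that the dependence conditions of WLL cannot be relaxed to include their second simulation model without changing the estimator.

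## 5 Proofs

We begin with two lemmas. The first is a form of Turán's lemma, proved here for completeness. The second controls the intermediate estimates.

**Lemma 1.** Let $\prod_{i=1}^{2N}(S-z_i)a=0$ with all $z_i\in[0,\vartheta]$. Then $|a_M|\le\Lambda_n\max_{j<2N}|a_j|$.

**Proof.** The sequence $b_j=\vartheta^{-j}a_j$ satisfies the recurrence with roots $w_i=z_i/\vartheta\in[0,1]$. Newton's interpolation formula gives
$$w^M\equiv\sum_{l<2N}c_l\prod_{i\le l}(w-w_i)\quad\text{modulo }\prod_{i\le2N}(w-w_i).$$
Here $c_l$ is a divided difference of $w^M$ of order $l$ on $[0,1]$, so $0\le c_l\le\binom Ml$. Substitute $S$ for $w$, apply the identity to $b$, and evaluate at $j=0$. This yields
$$|b_M|\le\sum_{l<2N}\binom Ml2^l\max_{j<2N}|b_j|\le2^{2N}\Big(\frac{eM}{2N}\Big)^{2N}\max_{j<2N}|a_j|.\qquad\square$$

**Lemma 2.** Let (3) hold for some function $P$ that is Lipschitz for large $t$. Let $t_0\to\infty$ and $\Delta_n\to0$. For independent data, or in the setting of Theorem 3(i),
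$$\max_{j<2N}|\hat L_j-P(t_j)|\le r(t_0-1)+O_{\mathbb P}(\Delta_n).$$

**Proof.** Let $Q_n$ be the empirical distribution function of the $(W_i,V_i)$. Fix $K>0$ and put $h=K\Delta_n$, so that $h\le1/3$ for large $n$. For $s=p_j$ with $j<2N$, put $s_\pm=se^{\pm h}$. By continuity, we can choose $v_\pm$ with
$$Q(s_-,v_+)=s^2e^{h},\qquad Q(s_+,v_-)=s^2e^{-h}.$$

Consider the points $(s_\pm,1)$, $(s_\mp,v_\pm)$ and $(1,v_\pm)$ for all $j<2N$. There are at most $12N$ of them, and $Q\ge p_{2N-1}^2/3$ at each. Let $\mathcal E$ be the event that $|Q_n/Q-1|\le h/4$ at all these points. For independent data, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le576/K^2$. Under (8), too, $\limsup_n\mathbb P(\mathcal E^c)\to0$ as $K\to\infty$.

On $\mathcal E$ we have $|\log(Q_n/Q)|\le h/2$ at these points. Since counts are integers,
$$nQ_n(s_-,1)\le\lceil ns\rceil\le nQ_n(s_+,1),\qquad nQ_n(s_+,v_-)<\lceil ns^2\rceil\le nQ_n(s_-,v_+).$$
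By the first pair of inequalities, the set $I=\{i:R_i^X\le\lceil ns\rceil\}$ contains $\{i:W_i\le s_-\}$ and is contained in $\{i:W_i\le s_+\}$. By the second pair, the index $i^*$ selected by $\hat v(s)$ satisfies
$$v_-<V_{i^*}\le v_+. \tag{9}$$
Hence $v_-e^{-h}\le Q_n(1,v_-)\le\hat v(s)\le Q_n(1,v_+)\le v_+e^h$.

Finally, $Q(s_\mp,v_\pm)=s_\mp^2e^{\pm3h}$, so (3) gives
$$|\log v_\pm+P(t_j\pm h)|\le3Ch+r(t_0-1). \tag{10}$$
The Lipschitz property of $P$ completes the proof. $\square$

**Proof of Theorem 1.** Since $t_j=t_0\vartheta^j$, the sequence $t_j^\beta\pi(\log t_j)$ is $(\vartheta^\beta)^j$ times a polynomial in $j$ of degree $\deg\pi$. It is therefore annihilated by $(S-\vartheta^\beta)^{1+\deg\pi}$. Thus $(P(t_j))_j\in\mathcal S_N$ for every $P\in\mathcal P_N$.

By (4), $\max_{j<2N}|\hat a_j-P(t_j)|\le2\max_{j<2N}|\hat L_j-P(t_j)|$. The difference of two elements of $\mathcal S_N$ satisfies the hypothesis of Lemma 1. Consequently, for every $P\in\mathcal P_N$,
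$$|\hat a_M-P(t_M)|\le2\Lambda_n\max_{j<2N}|\hat L_j-P(t_j)|. \tag{11}$$
Now $\log(\hat\eta_p/\eta_p)=L(t_M)-\hat a_M$ and $|L(t_M)-P(t_M)|\le r(t_M)$. So Lemma 2 gives the first claim.

For the second claim we use three consequences of Assumptions 2 and 3 (de Haan and Ferreira, 2006, Theorems 3.2.5, 2.4.8 and 2.3.9):
$$\sqrt{k_1}(\hat\gamma-\gamma)\xrightarrow{d}\mathcal N\Big(\frac{\lambda_1}{1-\rho},\gamma^2\Big),\qquad \frac{Y_{n,n-k_2}}{U(n/k_2)}=1+O_{\mathbb P}(k_2^{-1/2}),$$
$$\sup_{x\ge1}\Big|\frac{U(tx)}{x^\gamma U(t)}-1\Big|=O(|A(t)|).$$
By (1), $\operatorname{CoVaR}_{Y|X}(p)=U(e^{d_n}n/k_2)$. Therefore
$$\log\frac{\widehat{\operatorname{CoVaR}}_{Y|X}(p)}{\operatorname{CoVaR}_{Y|X}(p)}=(\hat\gamma-\gamma)d_n-\hat\gamma\log\frac{\hat\eta_p}{\eta_p}+O_{\mathbb P}(k_2^{-1/2}). \tag{12}$$
Each term on the right tends to zero in probability. $\square$

**Proof of Theorem 2.** Multiply (12) by $\sqrt{k_1}/d_n$. The first term has the stated limit, and the others vanish by Assumption 5. Since (12) is $o_{\mathbb P}(1)$, the logarithm may be replaced by the relative error. Also $\hat d_n-d_n=o_{\mathbb P}(1)$ and $d_n\to\infty$. $\square$

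**Proof of Proposition 1.** Put $\epsilon=r(t_M+1)$ and $\chi(x)=(1/2-|x-1|)_+$. Consider
$$Q_0(u,v)=uv,\qquad Q_1(u,v)=uv+\epsilon p^2\chi(u/p)\chi(v/p).$$
Since $|\chi'|\le1$, the function $Q_1$ is a copula for small $p$. We have $Q_0\le Q_1\le(1+\epsilon)Q_0$, and $Q_1=Q_0$ for $u\le p/2$. Hence both copulas satisfy (3).

Their adjustment factors at $p$ are $1$ and $1-\epsilon/(4+2\epsilon)$, which differ by at least $\epsilon/6$. With common margins, the two samples are at total variation distance at most $np^2\to0$. An estimator with uniform error $o_{\mathbb P}(\epsilon)$ would distinguish them, which is impossible. $\square$

The remaining proofs use some rules for expandable functions.

**Lemma 3.** (i) Smooth functions of expandable functions are expandable.

(ii) Let $g$ and $h$ be expandable at $y_0$, with limits $g_0>0$ and $h_0$ at that point. If $f$ is expandable at $h_0$, then $f(tg(t,y),h(t,y))$ is expandable at $y_0$.

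(iii) Let $F$ be continuous and strictly increasing. If $F(t)/t$ is expandable with limit 1, then so is $F^{-1}(t)/t$.

(iv) If $f(t)$ is expandable and $\delta>0$, then $tf(t)=P(t)+O(t^{-\delta})$ for some $P\in\bigcup_N\mathcal P_N$.

**Proof.** Part (i) holds because smooth functions are locally Lipschitz. For (ii), note that $(tg)^{-\beta}(\log t+\log g)^i$ is a smooth function of $g$ and of the terms $t^{-\beta}(\log t)^l$, $l\le i$.

For (iii), the function $F(ty)/t$ is expandable at $y=1$ with limit $y$. So $y(t)=F^{-1}(t)/t\to1$ satisfies $\Psi(\mathbf e(t),y(t))=1+O(t^{-\delta})$, where $\partial_y\Psi(0,1)=1$. By the implicit function theorem, $y(t)$ is within $O(t^{-\delta})$ of a smooth function of $\mathbf e(t)$.

Part (iv) is Taylor's formula for $\Psi$ at the origin. $\square$

**Proof of Theorem 3.** (i) Lemma 2, (11) and (12) apply under the stated hypotheses, so the preceding proofs carry over.

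(ii) Both $P(t)/t$ and $P_2(t)/t$ are expandable. By Lemma 3, $P_2(P(t))=P_3(t)+O(t^{-\delta})$ for some $N_1$ and $P_3\in\mathcal P_{N_1}$.

By (9), the selected $Y$-value lies between $U(1/v_+)$ and $U(1/v_-)$. By (10), $\log(1/v_\pm)\ge\tau t_0/4$ for large $n$. Moreover, $P_2$ is Lipschitz for large $t$, and $\tau\le2$. So the new inputs differ from $P_3(t_j)$ by $O_{\mathbb P}(\varepsilon_n'/\Lambda_n)$, uniformly in $j<2N$.

Likewise, $\log\operatorname{CoVaR}_{Y|X}(p)=\log U(e^{L(t_M)})=P_3(t_M)+O(\varepsilon_n'/\Lambda_n)$. Now apply (11) with $P_3$. $\square$

**Proof of Proposition 2.** Let $Q(e^{-t},v)=e^{-2t+b}$. All estimates below are uniform in $|b|\le1$.

(a) Put $p=e^{-t}$. For each small fixed $y_0>0$ we have $Q(p,py_0)/p^2\to\infty$, so $y=v/p\to0$. Hence $c_0p^{1/\eta}y^\mu=p^2e^b\{1+o(1)\}$. Taking logarithms gives (3) with
$$P(t)=\{1+(2-1/\eta)/\mu\}t+\mu^{-1}\log c_0.$$

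(b) With $v=e^{-ty}$, the equation is $\ell(1,y)=2-b/t$. The function $\ell(1,\cdot)$ is convex, with $\ell(1,0)=1$ and $\ell(1,y)\ge y$. Its slope is therefore at least $1/6$ wherever $3/2\le\ell(1,y)\le3$. If $\ell(1,\tau)=2$ and $t\ge2$, then $|ty-t\tau|\le6|b|$. Take $P(t)=\tau t$.

(c) Write $v=e^{-ty}$. Monotonicity of $Q$ forces $y\to\tau$. Let $\chi$ be the smooth solution of $\Psi(\mathbf e,\chi(\mathbf e))=2$ with $\chi(0)=\tau$. Since $\partial_y\Psi$ is locally bounded away from zero,
$$|ty-t\chi(\mathbf e(t))|\le C\{|b|+r_0(t)\}.$$
Apply Lemma 3(iv) to $\chi(\mathbf e(t))$.

(d) We carry the polar computation for elliptical tails (cf. Hashorva, 2007) to all orders. Rescale $R$ so that $\psi(t^\nu)/t\to1$, and put $H=\psi^{-1}$. Then $R=H(E)$ with $E$ standard exponential. By Lemma 3, $H(s)/s^\nu$ is expandable with limit 1.

It follows that $D(s,w)=\log\{H(s+sw)/H(s)\}$ is expandable at $w=0$, with limit $\nu\log(1+w)$. Since $D(s,0)=0$, for each $\delta$ we may write
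$$D(s,w)=w\Psi_1(\mathbf e(s),w)+O(s^{-\delta}),\qquad\Psi_1(0,0)=\nu,$$
with $\Psi_1$ smooth.

*Marginal and joint tails.* Let $\phi_1=\phi$ and $\phi_2=\omega-\phi$ lie in $(0,\pi/2)$. Define the events
$$\mathcal A_1=\{X'>H(s)\},\qquad\mathcal A_2=\{X'>H(s)\cos\phi_1,\ Y'>H(s)\cos\phi_2\}.$$
Both require $E>s$. Given $E=s+sw$ with small $w>0$, measuring arcs shows that their probabilities are
$$\frac1\pi\arccos e^{-D}\qquad\text{and}\qquad\frac1{2\pi}\sum_{i=1}^2\{\arccos(e^{-D}\cos\phi_i)-\phi_i\}.$$
The first is $D^{1/2}$ times a smooth positive function of $D$. The second is $D$ times a smooth positive function of $(D,\phi)$. So they equal
$$w^{1/2}\Psi_2(\mathbf e(s),w)+O(s^{-\delta/2})\qquad\text{and}\qquad w\Psi_3(\mathbf e(s),w,\phi)+O(s^{-\delta}),$$
with $\Psi_2$ and $\Psi_3$ smooth and positive.

Put $w=x/s$ and integrate against $e^{-s-x}dx$. The range $x>\log^2s$ contributes at most $e^{-s-\log^2s}$. On the remaining range, expand in $w$ by Taylor's formula and integrate term by term. As $\delta$ is arbitrary,
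$$\mathbb P(\mathcal A_1)=e^{-s}s^{-1/2}\Gamma_1(s),\qquad\mathbb P(\mathcal A_2)=e^{-s}s^{-1}\Gamma_2(s,\phi), \tag{13}$$
where $\Gamma_1$ and $\Gamma_2$ are expandable with positive limits.

Define $x(t)$ by $\mathbb P(X'>x(t))=e^{-t}$. By (13) and Lemma 3, $x(t)/t^\nu$ is expandable with limit 1. Put $\phi_*=\arccos2^{-\nu}$.

*The case $\varrho<2^{-\nu}$.* Here $0<\omega-\phi_*<\pi/2$. Put $\tau=2\cos^{1/\nu}(\omega-\phi_*)$. The map
$$(z,\phi)\mapsto(z\cos\phi,\ z\cos(\omega-\phi))$$
has Jacobian $z\sin\omega\neq0$ and sends $(2^\nu,\phi_*)$ to $(1,\tau^\nu)$. So for $y$ near $\tau$ we can write
$$x(t)=H(s)\cos\phi,\qquad x(ty)=H(s)\cos(\omega-\phi),$$
where $s/t$ and $\phi$ are expandable at $\tau$ by Lemma 3.

By (13), $-t^{-1}\log Q(e^{-t},e^{-ty})$ is then expandable at $\tau$, with limit
$$\kappa(y)=\Big(\frac{1-2\varrho y^\nu+y^{2\nu}}{1-\varrho^2}\Big)^{1/(2\nu)}.$$
We have $\kappa(\tau)=2$. Also $\kappa'(\tau)>0$, because $\tau^\nu-\varrho=2^\nu\sin\omega\sin\phi_*>0$. Thus (c) applies with $r_0=t^{-\delta}$.

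*The case $\varrho>2^{-\nu}$.* Let $|t'-2t|\le2$, so that $x(t)/x(t')\to2^{-\nu}<\varrho$. We have the identity
$$R^2=Y'^2+(X'-\varrho Y')^2/(1-\varrho^2).$$
Hence the event $\{X'\le x(t),\,Y'>x(t')\}$ implies $R>(1+\epsilon)x(t')$ for some fixed $\epsilon>0$. It follows that $Q(e^{-t},e^{-t'})=e^{-t'}\{1+O(e^{-\epsilon't})\}$ for some $\epsilon'>0$. By monotonicity, (3) holds with $P(t)=2t$ and exponentially small $r$.

*The Gaussian formula.* Now $H(s)=\sqrt s$ and $\tau=1+2\varrho\sqrt{1-\varrho^2}$. At $y=L(t)/t$, (13) gives $s=2t-\log t+O(1)$ and $s\cos^2\phi=t-\frac12\log t+O(1)$. So $\phi=\pi/4+O(1/t)$, and
$$L(t)=s\cos^2(\omega-\phi)+\tfrac12\log t+O(1)=\tau t-\tfrac12(\tau-1)\log t+O(1).\qquad\square$$

**Proof of Proposition 3.** We approximate $L$ by a polynomial in $\log t$ and balance its degree against the noise, in the spirit of Demanet and Townsend (2019).

Let $(X',Y')$ be standard bivariate normal with correlation matrix $\Sigma$. For $x=(x_1,x_2)$ put $q(x)=x^\top\Sigma^{-1}x/2$ and $(g_1,g_2)=\nabla q(x)$. Near $x^*=(\sqrt2,\sqrt{2\tau})$, both $g_1$ and $g_2$ are positive. With $E_1,E_2$ independent standard exponentials, a change of variables gives
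$$\mathbb P(X'>\sqrt t\,x_i)=\frac{e^{-tx_i^2/2}}{\sqrt{2\pi t}\,x_i}\,\mathbb Ee^{-Z_i/t},\qquad Z_i=\frac{E_1^2}{2x_i^2},\quad i=1,2,$$
$$\mathbb P(X'>\sqrt t\,x_1,Y'>\sqrt t\,x_2)=\frac{e^{-tq(x)}}{2\pi\sqrt{1-\varrho^2}\,tg_1g_2}\,\mathbb Ee^{-Z_0/t},\qquad Z_0=q\Big(\frac{E_1}{g_1},\frac{E_2}{g_2}\Big).$$
Together with Mills' ratio, these show that $u\partial_uQ/Q\to g_1/x_1$ and $v\partial_vQ/Q\to g_2/x_2$, uniformly near $x^*$. Both limits are positive. So $L$ is Lipschitz for large $t$, and (3) holds with $P=L$ and $r=0$. By Lemma 2,
$$\max_{j<2N}|\hat L_j-L(t_j)|=O_{\mathbb P}(\Delta_n). \tag{14}$$

Apply $-t^{-1}\log$ to the three probabilities above. This gives functions
$$f_1=x_1^2/2+o(1),\qquad f_2=x_2^2/2+o(1),\qquad f_0=q(x)+o(1).$$
The point $x=x(t)\to x^*$ corresponding to CoVaR solves $(f_1,f_0)=(1,2)$, and $L(t)=tf_2$ at that point. The limiting system has Jacobian $x_1g_2\ne0$.

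On a fixed complex ball around $x^*$, each $Z_i$ is holomorphic in $x$ and bounded in modulus by $C(E_1+E_2)^2$. Hence, for $l\geq1$,
$$\mathbb E|Z_i|^l/l!\le C^l(2l+1)!/l!\le(C_1l)^l.$$
Define $\tilde f_i$ by replacing each $e^{-Z_i/t}$ with its Taylor polynomial of degree $N-1$. For real $x$ and $t\ge t_0$ we have $Z_i\ge0$, so the expectations change by at most $(C_1N/t_0)^N$. For complex $x$ and $|t|\ge2C_1N$, the truncated expectations are $1+O(1/|t|)$.

Let $D_0$ be a constant bound for $\log(t_M/t_0)$, and put $D_1=2BD_0$ with $B$ as in (6). Since $t_0\asymp t_M\asymp\log n$, for small $\iota$ and large $n$ we have
$$2C_1N\le t_Me^{-D_1},\qquad C_1N/t_0\le1/(2B),\qquad \iota\log B<1/2-\alpha.$$
Substitute $t=t_Me^z$ and $\log t=\log t_M+z$, where $|z|\le D_1$. The $\tilde f_i$ are holomorphic in $(x,z)$ and converge uniformly to the same limits as the $f_i$. By Cauchy's estimates, so do their $x$-derivatives on a smaller ball.

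The contraction principle now gives a holomorphic solution $\tilde x(z)$ of $(\tilde f_1,\tilde f_0)=(1,2)$, which is real for real $z$. For $t\in[t_0,t_M]$, the point $x(t)$ solves this system up to $O((2B)^{-N})$, so it lies within $O((2B)^{-N})$ of $\tilde x(z)$. Thus $\tilde L(z)=t\tilde f_2(\tilde x(z),z)$ is holomorphic and $O(\log n)$ on $|z|\le D_1$, and it is within $O((2B)^{-N}\log n)$ of $L$ on $[t_0,t_M]$.

The Taylor polynomial of $\tilde L$ of degree $N-1$ is a polynomial in $\log t$, and so defines some $P_n\in\mathcal P_N$. Cauchy's estimates give
$$\sup_{[t_0,t_M]}|L-P_n|=O((2B)^{-N}\log n).$$
Combining this with (6), (11) and (14),
$$|\log(\hat\eta_p/\eta_p)|=O(2^{-N}\log n)+O_{\mathbb P}(B^Nn^{\alpha-1/2})=O_{\mathbb P}(n^{-\iota'}).$$
The last claim follows from (12). $\square$

**Proof of Proposition 4.** The expansion (12) holds for any estimator of $\eta_p$.

(i) Here $Q=c$, $1/\eta=\theta$ and $c(1,y)=y$ for $y\le1$. Also $\gamma=1$, $\rho=-1$ and $\lambda_1=\lambda_2=0$. In the notation of WLL, we may take $q_1(p)=p^2$ and $\breve\rho=1$, and $m=n(k_3/n)^{3/2}\sim n^{1/2}$.

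Let $\theta$ range over $[5/4,7/4]$, and take as weight functions the indicators of $[0,1]^2$ and $[0,1/2]^2$. The two moments of $c$ have ratio $2^{-2-\theta}$, which gives the identification and rank condition of WLL. Their other assumptions follow by substitution.

Theorem 3 of Lalancette et al. (2021) gives $\hat\theta-\theta=O_{\mathbb P}(m^{-1/2})$. Since $\eta_p=p^{1/2}$ and $\hat\eta_p^*=p^{2-\hat\theta}$, we obtain
$$\log T_n=(\hat\gamma-1)d_n+O_{\mathbb P}(n^{-1/4}\log n+k_2^{-1/2}),\qquad d_n=\log k_2+\tfrac12\log n.$$
For the first choice of $k_1$ and $k_2$, $d_n/\log\{k_2/(np)\}\to3$. For the second, $d_n/\sqrt{k_1}\to\infty$. Both claims follow from $\sqrt{k_1}(\hat\gamma-1)\xrightarrow{d}\mathcal N(0,1)$.

(ii) Here $c(x,y)=(xy)^\theta$ with $\theta=\ell(1,1)/2\in(1/2,1)$. So $p\hat\eta_p^*=p^{\tau^*+o_{\mathbb P}(1)}$, where $\tau^*=2/\theta-1>1$. On the other hand, $p\eta_p=p^\tau$ with $\ell(1,\tau)=2$.

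The Hüsler–Reiss function $\ell(1,\cdot)$ is strictly convex, and its tangent at 1 is $\theta(1+y)$. Hence $\ell(1,\tau^*)>\theta(1+\tau^*)=2$, that is, $\tau^*>\tau$. By (12), $\log T_n/\log(1/p)\xrightarrow{\mathbb P}\gamma(\tau^*-\tau)>0$. $\square$
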